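# Learning a Marginally Stable Weighted Automaton from One Noisy Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that experiments on an unknown system can rarely restart it. Rivest and Schapire (1993) showed that a finite automaton can be learned in polynomial time without resets, given counterexamples. They asked for methods that handle infinitely many states and randomness. A standard infinite-state extension of the finite automaton is the *weighted automaton*, a linear recurrence whose transition matrix is selected by the current action. Known polynomial-time algorithms for general weighted automata use resets, while known finite-sample bounds for one noisy trajectory assume that the system forgets its past.

We give **HARP**, to our knowledge the first polynomial-time algorithm that learns a weighted automaton from one noisy trajectory without assuming that it forgets. The only condition on the dynamics is that outputs grow at most polynomially, and we show that no exponential rate can be allowed. The bounds involve no mixing time, cover time or condition number. A variant applies to every finite POMDP: in polynomial time, it predicts nearly as well as an oracle that knows the model and sees the hidden state with a polynomial delay.

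## 1 Introduction

Consider an agent that takes actions $a_1,a_2,\dots$ and receives one number after each. It wants to predict what any short plan would produce if started now. It cannot undo an action or return the environment to an earlier state.

We model the environment as a weighted automaton. The hidden state is a row vector $x_t\in\mathbb R^n$, and

$$x_t=x_{t-1}M_{a_t},\qquad y_t=x_tc+\xi_t ,$$

where $x_0$, $c$ and the matrices $M_a$ are unknown, and $\xi_t$ is noise. This model includes finite automata, switched linear systems, and linear recurrent networks with input-dependent transitions.

Resets serve two purposes in learning such a model. They let the agent repeat an experiment to average out noise, and they let it try different experiments from the same state. In a finite automaton, both can be recovered without resets, because some state must recur often. In a weighted automaton no state need ever recur. If the actions are generic rotations, even an approximate return can take time exponential in $n$. If they are singular, one experiment can erase the information that another would have revealed.

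We show that recurrence is unnecessary. Given any list of experiments, the agent can reach, in polynomial time, a state at which it knows the outcomes of *all* of them before running any. It concatenates a random number of random experiments into a word $h$. With high probability, the outcome of each experiment after $h$ is then close to a small linear combination of the outputs seen during $h$, whatever the state before $h$. The agent learns these combinations by replaying $h$ and running linear regression.

We call the resulting algorithm **H**oming **A**t **R**andom, then **P**redicting, or **HARP**. Our contributions are: (1) a polynomial-time learner for weighted automata of polynomial growth, from one noisy trajectory; (2) an extension to arbitrary stochastic transitions on finitely many states; and (3) a lower bound that rules out exponential growth. Rivest and Schapire posed their question informally. Our results answer it for linear environments with observation noise.

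## 2 Related Works

### 2.1 Finite automata without resets

Rivest and Schapire (1993) removed the resets from the algorithm of Angluin (1987) by replaying a *homing sequence*, a word whose outputs determine the state in which it ends. Dean et al. (1995) allow noisy outputs, provided that the learner is given a distinguishing sequence. Ron and Rubinfeld (1997) allow noisy outputs when the automaton has small cover time; see also Freund et al. (1995). The ideas of drawing a homing sequence at random and replaying it come from this line of work. All of these analyses rely on revisiting states.

### 2.2 Weighted automata, switched systems and POMDPs

With resets and exact outputs, weighted automata can be learned from queries and counterexamples (Bergadano and Varricchio, 1996; Beimel et al., 2000). Golowich, Liu and Shetty (2025), building on Liu and Moitra (2025), give a robust learner for language models whose logits have low rank. They tolerate time-varying and approximate models, which we do not, but each query restarts the model. Our Predict subroutine adapts their linear program over bounded coefficients and their use of a determinant potential. Our main new step is obtaining its input without resets.

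For switched systems, Petreczky and Bako (2011) construct single identifying inputs under reversibility or stability. Rácz et al. (2025) and Sattar et al. (2025) prove finite-sample bounds for strictly stable switched and bilinear systems. These two works use passive inputs and allow process noise, so they are not directly comparable to ours. The first involves a basis search exponential in the dimension, and the second a sample size exponential in the history length.

For POMDPs without resets, Even-Dar et al. (2005) obtain bounds exponential in a horizon time, and Azizzadenesheli et al. (2016) assume ergodicity and rank conditions. Both study control, whereas we study prediction.

| | No resets | Infinitely many states | Noisy outputs | Other requirement |
|---|---|---|---|---|
| **HARP** | ✓ | ✓ | ✓ | counterexamples or sample plans; polynomial growth |
| Rivest–Schapire | ✓ | ✗ | ✗ | counterexamples |
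| Dean et al. | ✓ | ✗ | ✓ | distinguishing sequence |
| Ron–Rubinfeld | ✓ | ✗ | ✓ | small cover time |
| Beimel et al. | ✗ | ✓ | ✗ | counterexamples |
| Golowich et al. | ✗ | ✓ | ✓ | error measured on the model's samples |
| Rácz et al.; Sattar et al. | ✓ | ✓ | ✓ | strict stability |

*Table 1: Settings covered by earlier algorithms and by HARP.*

## 3 Notation and Assumptions

- **Words.** The action set $\mathcal A$ is finite, and $\mathcal A^{\le m}$ is the set of *nonempty* words of length at most $m$. For a set $S$ of words, $W(S):=S\cup S^2\cup S^3$ consists of the concatenations of at most three members. The *history* is the word formed by all actions so far.

- **Dynamics.** For $w=a_1\cdots a_t$, let $M_w=M_{a_1}\cdots M_{a_t}$ and $f(w)=x_0M_wc$. The learner knows a bound $n$ on the dimension and an integer $b\ge1$ such that
$$|f(w)|\le(|w|+2)^b\quad\text{for all }w.\tag{1}$$
For example, outputs bounded by $B\ge2$ give $b=\lceil\log_2B\rceil$. Some finite $b$ exists whenever the system is marginally stable, meaning that the joint spectral radius of the $M_a$ is at most one (Bell, 2005).

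- **Noise.** The learner sees $y_t=f(a_1\cdots a_t)+\xi_t$. The law of $\xi_t$ may depend on $a_t$ and on the whole earlier interaction, but not otherwise on the learner's coins. Its conditional mean is zero and its conditional variance is at most $\sigma^2$, for a known $\sigma\ge1$.

- **Test words.** Fix a horizon $m$ and $\epsilon,\delta\in(0,1)$. A predictor $g$ is *correct on $w$* at history $z$ if $|g(w)-f(zw)|\le\epsilon$. The learner has one of two sources of words.
  - A *teacher* receives $g$ and returns some $w\in\mathcal A^{\le m}$ on which $g$ is currently incorrect, or accepts if there is none.
  - A *sampler* returns independent words from an arbitrary distribution $\mathcal D$ on $\mathcal A^{\le m}$.

  Neither source reports values of $f$ or changes the state.

- **Other notation.** Norms are Euclidean unless marked. The *leverage* of $q$ with respect to $q_1,\dots,q_t$ is $q^\top(I+\sum_sq_sq_s^\top)^{-1}q$. We write $\psi(\lambda)=\lambda/(1+\lambda)\le\ln(1+\lambda)$. Running times omit a polynomial in the bit length of the observations.

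## 4 Algorithm

Appendix A specifies HARP, and Appendix B proves the following guarantee.

**Theorem 1.** *Under the assumptions of Section 3:*

*(a) With a teacher, HARP takes at most $N=\mathrm{poly}(n,m,|\mathcal A|,b,\sigma,1/\epsilon,\log(1/\delta))$ actions and makes $O(n^2b\log N+\log(1/\delta))$ queries. With probability at least $1-\delta$, it ends at a history $z$ with a predictor $g$ such that*
$$|g(w)-f(zw)|\le\epsilon\quad\text{for every }w\in\mathcal A^{\le m}.$$

*(b) With a sampler, HARP takes at most $N=\mathrm{poly}(n,m,|\mathcal A|,b,\sigma,1/\epsilon,1/\delta)$ actions, none of which depends on an observation. Over the run and a fresh $w\sim\mathcal D$, its final history $z$ and predictor $g$ satisfy*
$$\Pr\big(|g(w)-f(zw)|>\epsilon\big)\le\delta.$$

*In both cases, training and each evaluation of $g$ take time $\mathrm{poly}(N)$.*

The algorithm has three phases. With a sampler it runs them once. With a teacher it repeats them after each counterexample.

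**HARP Phase 1: Choosing experiments.** Let $S$ contain the single actions, together with all nonempty prefixes and suffixes of the test words received so far. The experiments are the words in $W=W(S)$.

**HARP Phase 2: Locating the state.** The subroutine Locate moves the system to a history $z$ and returns a table $\hat F(w)\approx f(zw)$ for all $w\in W$ at once.

***Constructing the homing word.*** Locate draws $h=w_1\cdots w_L$, with each $w_i$ uniform in $W$ and $L$ random. The mean output after $w_1\cdots w_i$ is a linear functional of the state before $h$. These functionals lie in an $n$-dimensional space and grow only polynomially, so few of them have appreciable leverage with respect to their predecessors. At a random $L$, therefore, every possible next experiment is likely to have small leverage. Its outcome is then nearly a linear combination of earlier outputs. The coefficients have small norm, so the combination also suppresses noise.

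***Learning to read it.*** Locate replays $h$ many times. After each replay it runs one random experiment, and it regresses the outcome on the outputs seen during $h$. It stops immediately after a randomly chosen replay. At that moment any experiment could have come next, so a regret bound implies that all the forecasts are likely to be accurate together.

**HARP Phase 3: Extending the table.** To evaluate $g(w)$, the subroutine Predict represents each prefix of $w$ as a bounded combination of words in $S$. A linear program makes consecutive representations agree on the table. If an accurate table leads to an error on $w$, then some prefix or suffix of $w$ acts in a way that $S$ cannot approximate. Only $O(n^2b\log N)$ test words can have this property. This count is uniform over histories, so progress survives when Locate ends at a different state in the next round.

## 5 Specific Environments and Stochastic Transitions

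**Switched systems and recurrent networks.** Affine dynamics $x\mapsto xM_a+d_a$ become linear after adding a constant coordinate. Vector outputs reduce to scalar ones by letting each action name an output coordinate, which is stored in one more state coordinate. Theorem 1 thus covers marginally stable switched and bilinear systems with finitely many inputs and observation noise. It also covers time-invariant linear recurrent language models of polynomial growth, whose logits are observed in one session that cannot be rewound.

**Finite automata.** Here Locate yields exact identification, for plans of every length.

**Corollary 1.** *Consider an $n$-state deterministic automaton with state labels in $\{-1,1\}$. Each observation is the current label, flipped independently with an unknown state-dependent probability at most $\frac12-\gamma$. A teacher returns counterexamples of length at most $m$ to conjectured automata. Given $n$ and $\gamma$, one trajectory and $\mathrm{poly}(n,m,|\mathcal A|,1/\gamma,\log(1/\delta))$ time suffice to find, with probability at least $1-\delta$, an automaton giving the label reached by every nonempty word from the current state.*

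**POMDPs.** Now let there be $n$ hidden states, with arbitrary stochastic transition matrices $M_a$. After each action, an observation in $[-1,1]$ is drawn from a law that depends on the new state. Since fresh hidden randomness cannot be predicted, we compare the learner with an oracle that sees the state late.

**Theorem 2.** *Given a sampler for $\mathcal D$, Algorithm 4 runs on one trajectory of any such POMDP in time $\mathrm{poly}(n,m,|\mathcal A|,1/\epsilon)$, and returns a polynomial-time predictor $g$. Suppose a fresh $w\sim\mathcal D$ is executed next, and let $y$ be its last observation. Then*
$$\mathbb E\,(g(w)-y)^2\le\mathbb E\,(g^*-y)^2+\epsilon .$$
*Here $g^*$ is any forecast computed from the true model, all actions including $w$, and all hidden states and observations up to $\tau=O(mn^5/\epsilon^6)$ steps before the end of training.*

## 6 Limitations and Conclusion

Our polynomials have high degree, and we have not optimized them or run experiments. Outside Corollary 1, the predictor is a linear program rather than an automaton, and it is valid only up to the horizon $m$. Theorem 1 allows noise only in the observations. Theorem 2 allows random transitions, but its oracle does not use the most recent observations. We do not address planning.

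Appendix D shows that the growth condition, the test words and the oracle's delay cannot simply be dropped. Subject to these conditions, efficient learning requires neither resets nor any tendency of the environment to return to its past states.

## A Full Algorithm

**Algorithm 1: HARP.** For a power of two $N\ge4$, define
$$\Lambda=10b\log_2N,\qquad K=n^2\Lambda,\qquad \eta=\frac{\epsilon}{8mK^2}.$$
With a teacher, let $\delta'=1/2$ and $R=4K+\lceil8\ln(1/\delta)\rceil$. With a sampler, let $\delta'=\delta/2$ and $R=\lceil2K/\delta\rceil$. Use the least such $N$ with
$$N\ge3mRL_0J_0,\tag{2}$$
where $L_0,J_0$ are as in Algorithm 2, evaluated at $k=3(|\mathcal A|+2mR)^3$.

Start with $S=\mathcal A$. To *insert* a word is to add all its nonempty prefixes and suffixes to $S$.

- *With a teacher,* repeat at most $R$ times: compute $\hat F=\mathrm{Locate}(W(S))$ and submit $g=\mathrm{Predict}(S,\hat F,\cdot)$. If it is accepted, return it. Otherwise insert the counterexample.
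- *With a sampler,* insert $R$ samples, compute $\hat F=\mathrm{Locate}(W(S))$, and return $g=\mathrm{Predict}(S,\hat F,\cdot)$.

**Algorithm 2: Locate$(W)$.** Let $k=|W|$, $\kappa=\lceil\sigma^2/\eta^2\rceil$, and
$$L_0=\lceil18k^2n\kappa\Lambda/\delta'^2\rceil,\qquad J_0=\lceil9k^2\kappa L_0\Lambda/\delta'\rceil .$$

1. Independently and uniformly, draw $w_1,\dots,w_{L_0}\in W$, $L\in\{0,\dots,L_0-1\}$ and $J\in\{1,\dots,J_0\}$. Write $h_i=w_1\cdots w_i$ and $h=h_L$.
2. For each trial $j=1,\dots,J$:
   - Execute $h$. Let $Y_j\in\mathbb R^L$ list the observations at the ends of $w_1,\dots,w_L$.
   - If $j<J$, draw $u_j$ uniformly from $W$, execute it, and let $r_j$ be its last observation.
3. For each $w\in W$, return $\hat F(w)=\hat F_J(w)$, where
$$\hat F_j(w)=Y_j^\top\Big(I+\sum_{i<j:\,u_i=w}Y_iY_i^\top\Big)^{-1}\sum_{i<j:\,u_i=w}r_iY_i .$$
If $L=0$, these forecasts are zero.

**Algorithm 3: Predict$(S,\hat F,a_1\cdots a_t)$.** If $t=1$, return $\hat F(a_1)$. Otherwise let $\alpha_1\in\mathbb R^S$ be the indicator of $a_1$. Find $\alpha_2,\dots,\alpha_{t-1}\in\mathbb R^S$ such that, for $2\le i\le t-1$ and all $v\in S$,
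$$\|\alpha_i\|_1\le K,\qquad\Big|\sum_{s\in S}\alpha_i(s)\hat F(sv)-\sum_{s\in S}\alpha_{i-1}(s)\hat F(sa_iv)\Big|\le4K\eta.\tag{3}$$
Return $\sum_s\alpha_{t-1}(s)\hat F(sa_t)$, or $0$ if this linear program is infeasible.

**Algorithm 4: HARP for POMDPs.** Let $\Gamma=\lceil22/\epsilon\rceil$, $L_0=\Gamma^6n^5$ and $G=\Gamma^3n^2L_0$. Let $K$ be the least positive integer such that, with $\eta=1/(8mK^2\Gamma)$,
$$2^K>(1+Kn^2G^2/\eta^2)^{n^2}.\tag{4}$$

1. Insert $K\Gamma$ samples into $S=\mathcal A$. Let $W=W(S)$, $k=|W|$, $J_0=\lceil\Gamma k^2G^2/\eta^2\rceil$ and $\rho'=G/(L_0J_0)$.
2. Draw new samples $w_1,\dots,w_{L_0}\sim\mathcal D$ and write $h_i=w_1\cdots w_i$. Draw $J$ uniformly from $\{1,\dots,J_0\}$. Set $\theta_0(v)=0\in\mathbb R^{L_0^2}$ for $v\in W$.
3. For each trial $j=1,\dots,J$:
   - Draw $L_j$ uniformly from $\{0,\dots,L_0-1\}$ and execute $h_{L_j}$. View $\mathbb R^{L_0^2}$ as $L_0$ slots of length $L_0$, numbered from zero. Form $Y_j$ by writing the observations at the ends of $w_1,\dots,w_{L_j}$ in slot $L_j$, with zeros elsewhere.
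   - If $j<J$, execute a uniform $u_j\in W$ and let $r_j$ be its last observation. For every $v\in W$, set
$$\theta_j(v)=\theta_{j-1}(v)+\rho'\big(k\,\mathbf 1[u_j=v]\,r_j-\theta_{j-1}(v)\cdot Y_j\big)Y_j.$$
4. Let $\hat F(v)=\theta_{J-1}(v)\cdot Y_J$. Return $\mathrm{Predict}(S,\hat F,\cdot)$, clipped to $[-1,1]$.

## B Proofs

The three lemmas used here are proved in Appendix C.

### B.1 Locate Subroutine

**Proposition 1.** *Let $W$ consist of $k$ nonempty words of length at most $\ell$, and let $0<\eta\le1$. Suppose Locate is called at a history of length at most $N-\ell L_0J_0$. Suppose also that $|f|\le G$ on words of length at most $2N$, and that $\Lambda$ is a positive integer with*
$$\Lambda\ge\ln\big(1+J_0(nG^2+\sigma^2)\big).\tag{5}$$
*Then Locate takes at most $\ell L_0J_0$ actions. Conditionally on the past, with probability at least $1-\delta'$ it ends at a history $z$ such that $|\hat F(w)-f(zw)|\le\eta$ for all $w\in W$.*

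*Proof.* Each trial executes at most $L_0$ words of $W$, which bounds the number of actions.

The matrix $(f(zv))_{|z|,|v|\le N}$ has rank at most $n$. By Lemma 1, $f(zv)=p(z)\cdot q(v)$ for vectors in $\mathbb R^n$ with $\|p(z)\|\le1$ and $\|q(v)\|\le nG$.

**The random word is homing.** Let $\lambda_i(w)$ be the leverage of $q(h_iw)$ with respect to $q(h_1),\dots,q(h_i)$. By Lemma 2(ii) and (5),
$$\sum_{i=0}^{L_0-1}\psi(\lambda_i(w_{i+1}))\le n\ln(1+L_0nG^2)\le n\Lambda.$$
Each $w_{i+1}$ is uniform and independent of its predecessors. Hence
$$\mathbb E\sum_{w\in W}\psi(\lambda_L(w))\le kn\Lambda/L_0.$$
Put $\mu=\delta'/(3k\kappa)$. Since $\psi(\mu)\ge\mu/2$, Markov's inequality gives
$$\Pr(\exists w:\lambda_L(w)>\mu)\le\frac{2kn\Lambda}{\mu L_0}\le\frac{\delta'}3.$$

From now on, condition on values of $L,w_1,\dots,w_L$ for which every $\lambda_L(w)\le\mu$. By Lemma 2(i), each $w\in W$ has a representation
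$$q(hw)=d_w+\sum_{i=1}^L\beta_w(i)q(h_i),\qquad\|d_w\|^2+\|\beta_w\|^2\le\mu .$$
Let $z_j$ be the history before trial $j$, and let $\xi_{j,i}$ be the noise in coordinate $i$ of $Y_j$. Then
$$f(z_jhw)-\beta_w\cdot Y_j=p(z_j)\cdot d_w-\sum_i\beta_w(i)\xi_{j,i}.$$
The first term on the right is determined before the trial, and the $\xi_{j,i}$ are martingale differences. Therefore
$$\mathbb E\,(f(z_jhw)-\beta_w\cdot Y_j)^2\le\|d_w\|^2+\sigma^2\|\beta_w\|^2\le\sigma^2\mu.\tag{6}$$

**The regression is accurate.** Consider a run in which all $J_0$ trials are completed, and write $e_j(w)=f(z_jhw)-\hat F_j(w)$. The index $J$ is an independent private coin. The failure probability of Locate is thus the average over $j$ of $\Pr(\exists w:|e_j(w)|>\eta)$. Since $u_j$ is uniform and independent of $e_j(\cdot)$, this average is at most
$$\frac k{J_0}\sum_{j=1}^{J_0}\Pr(|e_j|>\eta),\qquad e_j:=e_j(u_j).\tag{7}$$

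Let $\lambda'_j$ be the leverage of $Y_j$ with respect to those $Y_i$ with $i<j$ and $u_i=u_j$. We have $\mathbb E\|Y_j\|^2\le L(G^2+\sigma^2)$. Lemma 2(ii), applied for each $w$, and Jensen's inequality give
$$\Psi:=\mathbb E\sum_j\psi(\lambda_j')\le kL\ln\big(1+J_0(G^2+\sigma^2)\big)\le kL_0\Lambda.$$

Write $r_j=f(z_jhu_j)+\zeta_j$. Given everything up to and including the choice of $u_j$, the noise $\zeta_j$ has mean zero and some variance $v_j\le\sigma^2$. Apply Lemma 2(iii) for each $w$, bound the minimum by its value at $\beta_w$, and sum:
$$\sum_j\frac{(e_j+\zeta_j)^2}{1+\lambda'_j}\le k\mu+\sum_j\big(f(z_jhu_j)-\beta_{u_j}\cdot Y_j+\zeta_j\big)^2 .$$
Taking conditional expectations term by term removes the cross terms. By (6), and the independence of $u_j$ from $(z_j,Y_j)$,
$$\mathbb E\sum_j\frac{e_j^2+v_j}{1+\lambda_j'}\le k\mu+J_0\sigma^2\mu+\mathbb E\sum_jv_j .$$
Since $v_j-v_j/(1+\lambda_j')\le\sigma^2\psi(\lambda_j')$, it follows that
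$$\mathbb E\sum_j\frac{e_j^2}{1+\lambda_j'}\le k\mu+J_0\sigma^2\mu+\sigma^2\Psi.$$

For all $e$ and $\lambda\ge0$,
$$\mathbf 1[|e|>\eta]\le\psi(\lambda)+\frac{e^2}{\eta^2(1+\lambda)}.$$
Hence
$$\sum_j\Pr(|e_j|>\eta)\le(1+\kappa)\Psi+\kappa k\mu+J_0\kappa\mu\le3\kappa kL_0\Lambda+J_0\kappa\mu .$$
So (7) is at most $3\kappa k^2L_0\Lambda/J_0+k\kappa\mu\le2\delta'/3$. Adding the earlier $\delta'/3$ completes the proof. ∎

### B.2 Predict Subroutine

Fix $K\ge1$, $\eta>0$, and a family $\mathcal F$ of functions $F(w)=xM_wc$ that differ only in $x$. Let $\mathcal A\subseteq S\subseteq\mathcal A^{\le m}$.

A word $u\in\mathcal A^{\le m}$ is *covered* by $S$ if some $\alpha\in\mathbb R^S$ with $\|\alpha\|_1\le K$ satisfies
$$\Big|F(vuv')-\sum_{s\in S}\alpha(s)F(vsv')\Big|\le\eta\tag{8}$$
for all $F\in\mathcal F$ and all possibly empty words $v,v'$ of length at most $2m$. A word is *settled* by $S$ if all its nonempty prefixes and suffixes are covered. Both properties persist when $S$ grows.

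**Proposition 2.** *Suppose $w\in\mathcal A^{\le m}$ is settled by $S$, and $|\hat F-F|\le\eta$ on $W(S)$ for some $F\in\mathcal F$. Then $|\mathrm{Predict}(S,\hat F,w)-F(w)|\le8mK^2\eta$.*

*Proof.* Write $w=a_1\cdots a_t$. The case $t=1$ is immediate, so let $t\ge2$.

**The program is feasible.** For $i\ge2$, let $\alpha_i$ cover $a_1\cdots a_i$. The indicator $\alpha_1$ covers $a_1$ exactly. Both sums in (3) are then within $(K+1)\eta\le2K\eta$ of $F(a_1\cdots a_iv)$, so (3) holds.

**Every solution is accurate.** For any feasible solution and any word $v$, define
$$\Delta_i(v)=\sum_s\alpha_i(s)F(sv)-\sum_s\alpha_{i-1}(s)F(sa_iv).$$
By (3) and the accuracy of the table, $|\Delta_i(v)|\le6K\eta$ for $v\in S$.

Let $\beta$ cover the suffix $u=a_{i+1}\cdots a_t$. Applying (8) with left contexts $s$ and $sa_i$ gives
$$\Big|\Delta_i(u)-\sum_{v\in S}\beta(v)\Delta_i(v)\Big|\le2K\eta.$$
Thus $|\Delta_i(u)|\le6K^2\eta+2K\eta\le8K^2\eta$.

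Let $T_i=\sum_s\alpha_i(s)F(sa_{i+1}\cdots a_t)$. Then $T_1=F(w)$ and $T_i-T_{i-1}=\Delta_i(a_{i+1}\cdots a_t)$. The returned value is within $K\eta$ of $T_{t-1}$. Summing these errors proves the claim. ∎

**Proposition 3.** *Suppose every $F\in\mathcal F$ is bounded by $G$ in absolute value on words of length at most $5m$, and the integer $K$ satisfies (4). If words of $\mathcal A^{\le m}$ are inserted into $S$ one at a time, then fewer than $K$ of them are unsettled just before their insertion.*

*Proof.* Form a matrix with rows indexed by the triples $(F,v,v')$ in (8), columns indexed by $u\in\mathcal A^{\le m}$, and entries $F(vuv')/\eta$. Each entry is linear in $M_u$, so the rank is at most $n^2$. Lemma 1 factors this matrix into row vectors of norm at most $1$ and column vectors $q(u)\in\mathbb R^{n^2}$ of norm at most $n^2G/\eta$.

Suppose $K$ inserted words were unsettled. Choose an uncovered prefix or suffix of each, giving $u_1,\dots,u_K$ in order. At the moment when $u_j$ was uncovered, $S$ already contained $u_1,\dots,u_{j-1}$.

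Suppose $q(u_j)$ had leverage at most $1$ with respect to $q(u_1),\dots,q(u_{j-1})$. Lemma 2(i) would then give a residual of norm at most $1$ and coefficients of $\ell_1$ norm at most $\sqrt K$, and these coefficients would cover $u_j$. So all $K$ leverages exceed $1$. Lemma 2(ii) now gives $2^K\le(1+Kn^2G^2/\eta^2)^{n^2}$, contradicting (4). ∎

### B.3 Proof of Theorem 1

**Parameters.** The right side of (2) is at most a polynomial in the stated parameters times a fixed power of $\log N$. Hence $N$ exists and is polynomial. We always have $|S|\le|\mathcal A|+2mR$, and words in $W(S)$ have length at most $3m$. So (2) ensures that all calls to Locate fit within $N$ actions.

Let $G=N^{2b}\ge(2N+2)^b$ and $\mathcal F=\{w\mapsto f(zw):|z|\le N\}$. By (2), each of $5m,n,K,\sigma^2,\eta^{-2},J_0$ is at most $N$. Therefore (1) supplies the bounds by $G$ needed in Propositions 1 and 3. Moreover,
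$$1+Kn^2G^2/\eta^2\le1+N^{4b+4}<2^\Lambda,$$
$$1+J_0(nG^2+\sigma^2)\le1+2N^{4b+2}<2^\Lambda .$$
Thus (4) and (5) hold. All linear systems and linear programs have size $\mathrm{poly}(N)$.

**Part (a).** Call a round *accurate* if its table is within $\eta$ of $f(z\,\cdot)$ on $W(S)$, where $z$ is the history at the end of that round. Count rounds that are never reached as accurate. By Proposition 1, each round is accurate with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $R/4\ge K$ rounds are accurate, except with probability $e^{-R/8}\le\delta$.

Since $8mK^2\eta=\epsilon$, Proposition 2 shows that a counterexample in an accurate round is unsettled. By Proposition 3, fewer than $K$ accurate rounds end in a counterexample. The teacher therefore accepts within $R$ rounds.

**Part (b).** Let $p_i$ be the probability that a fresh sample is unsettled after $i$ insertions. The $p_i$ are nonincreasing, and Proposition 3 gives $\sum_{i=0}^Rp_i\le K$. So $p_R\le\delta/2$. The table is inaccurate with probability at most $\delta/2$. Outside these two events, Proposition 2 shows that $g$ is correct on $w$. Finally, Locate selects its actions without reading observations. ∎

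### B.4 Proof of Corollary 1

The mean observation is a weighted automaton of dimension $n$, with $2\gamma\le|f|\le1$, whose sign is the label. Run Locate with $\eta=\gamma$, $\delta'=1/2$, $G=\sigma=1$, and the least $\Lambda$ satisfying (5). With probability at least $1/2$, it returns the correct labels of all words in $W$ from the state where it ends. Call such a round accurate.

We use an observation table (Angluin, 1987), with the suffix rule of Maler and Pnueli (1995). Initially $P$ contains only the empty word, and $E=\mathcal A$. Each round calls Locate on $PE\cup P\mathcal AE$. The *row* of a word $u$ lists the estimated labels of $uv$ for $v\in E$.

- If some $ua\in P\mathcal A$ has a row different from all rows of $P$, add one such $ua$ to $P$.
- Otherwise, choose a representative in $P$ for each distinct row, using the empty word for its own row. Conjecture the following automaton, started at the empty word. From representative $u$, action $a$ outputs the estimated label of $ua$ and moves to the representative with the row of $ua$. If it is rejected, add all nonempty suffixes of the counterexample to $E$.

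Write $s\cdot u$ for the state reached from $s$ by $u$, and let $s$ be the state where Locate ends. In an accurate round of the first kind, $s\cdot ua\notin s\cdot P$. So $\sum_{s'}|s'\cdot P|$ increases, which can happen at most $n^2$ times.

Consider an accurate round of the second kind, with counterexample $a_1\cdots a_t$. We claim that the new suffixes separate two states that $E$ did not. Suppose otherwise, and let $u_i$ be the representative reached after $i$ letters. For $1\le i<t$, the states $s\cdot u_{i-1}a_i$ and $s\cdot u_i$ agree on $E$, hence on $a_{i+1}\cdots a_t$. Chaining these equalities shows that the conjecture was correct on the counterexample, a contradiction. So there are fewer than $n$ such rounds.

As in Theorem 1(a), $4(n^2+n)+\lceil8\ln(1/\delta)\rceil$ rounds suffice. Each round adds one word to $P$ or at most $m$ to $E$, so all sets and word lengths remain polynomial. ∎

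### B.5 Proof of Theorem 2

Let $c(s)$ be the mean observation in state $s$, and write $c_v=M_vc\in[-1,1]^n$. Let $o_j$ be the hidden state at the start of trial $j$, and $s_j$ the state after $h_{L_j}$. We have $K=O(n^2\log(mn\Gamma))$, so all parameters are polynomial.

For a forecast $Z$ determined before the test word $w$ is executed, define
$$\mathcal R(Z)=\mathbb E\,(Z-c_w(s_J))^2.$$
This differs from $\mathbb E(Z-y)^2$ by a constant that does not depend on $Z$. The first three steps below hold conditionally on $S$. As before, we analyze trial $J$ by averaging over $J_0$ completed trials.

**A good linear filter exists.** Let $\rho=\Gamma/L_0$, so that $\rho n\le1/2$. Consider one execution of $h_L$. Run the update of Lemma 3 with rate $\rho$ and features $c_{h_1},\dots,c_{h_L}$, using as targets the observations at the ends of $w_1,\dots,w_L$. Call the result $\phi_L$.

The forecast $\phi_L\cdot c_{h_Lw}$ is linear in these observations, with coefficients at most $\rho n$ in absolute value. Place these coefficients in slot $L$, for each $L$. This gives a vector $\beta_w\in\mathbb R^{L_0^2}$ such that the forecast in trial $j$ is $\beta_w\cdot Y_j$, and
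$$\|\beta_w\|\le\Gamma n,\qquad|\beta_w\cdot Y_j|\le\Gamma n.$$

For a state $o$, define
$$D_L(o,w)=\mathbb E\big[(\phi_L\cdot c_{h_Lw}-y)^2-(c_{h_Lw}(o)-y)^2\big].$$
Here the words are fixed, the expectation is over an execution of $h_Lw$ from $o$, and $y$ is its last observation. We have $|D_L|\le4\Gamma^2n^2$. Apply Lemma 3 along $h_{L_0}$, comparing with the indicator vector of $o$, and take expectations:
$$\frac1{L_0}\sum_{L=0}^{L_0-1}D_L(o,w_{L+1})\le8\rho n+\frac2{\rho L_0}\le\frac3\Gamma .$$

Let $\bar D_L(o)=\mathbb E_{w\sim\mathcal D}D_L(o,w)$. For fixed $o$, the terms $\bar D_L(o)-D_L(o,w_{L+1})$ are martingale differences with respect to $w_1,w_2,\dots$. Their average has second moment at most $16\Gamma^4n^4/L_0$. Bounding the maximum over the $n$ states by the root of the sum of squares gives
$$\mathbb E\max_o\frac1{L_0}\sum_L\bar D_L(o)\le\frac3\Gamma+\frac{4\Gamma^2n^{5/2}}{\sqrt{L_0}}=\frac7\Gamma .$$
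The pair $(L_J,w)$ is independent of $(o_J,w_1,\dots,w_{L_0})$. Writing $Z^*=c_{h_{L_J}w}(o_J)$, we conclude that
$$\mathcal R(\beta_w\cdot Y_J)\le\mathcal R(Z^*)+7/\Gamma.\tag{9}$$

**An idealized regression matches the filter.** For every word $v$, let $\theta^\circ_j(v)$ follow the update of Lemma 3 with rate $\rho'$, features $Y_j$ and targets $c_v(s_j)$. The lemma applies because $\|Y_j\|^2\le L_0$ and $\rho'L_0=G/J_0\le1/2$.

Put $F_j(v)=\theta^\circ_{j-1}(v)\cdot Y_j$. By Lemma 3, $F_j(v)=\sum_{i<j}\omega_{ji}c_v(s_i)$, with weights $|\omega_{ji}|\le\rho'L_0$ that do not depend on $v$. Thus $F_j$ belongs to
$$\mathcal F=\{v\mapsto xM_vc:\|x\|_1\le G\},$$
whose members are bounded by $G$. Compare with $\beta_w$ in Lemma 3, and use $J_0\ge G^2$:
$$\mathcal R(F_J(w))-\mathcal R(\beta_w\cdot Y_J)\le8\rho'L_0\Gamma^2n^2+\frac{2\Gamma^2n^2}{\rho'J_0}\le\frac3\Gamma.\tag{10}$$

**The table tracks the idealized regression.** Fix $v\in W$ and let $d_j=\theta_j(v)-\theta_j^\circ(v)$. Then
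$$d_j=(I-\rho'Y_jY_j^\top)d_{j-1}+\rho'\nu_jY_j,\qquad\nu_j=k\,\mathbf 1[u_j=v]\,r_j-c_v(s_j).$$
Given everything before $u_j$ is drawn, including the hidden states, $\nu_j$ has mean zero and variance at most $k$. The matrix multiplying $d_{j-1}$ has operator norm at most $1$. So $\mathbb E\|d_j\|^2\le J_0\rho'^2kL_0$, and
$$\mathbb E\,(\hat F(v)-F_J(v))^2\le kG^2/J_0.$$
By Markov's inequality and a union bound, $|\hat F-F_J|\le\eta$ on $W$ except with probability $k^2G^2/(J_0\eta^2)\le1/\Gamma$.

**Combining the bounds.** As in Theorem 1(b), Proposition 3 shows that $w$ is unsettled with probability at most $1/\Gamma$. Outside an event of probability $2/\Gamma$, Proposition 2 then puts the output of Predict within $1/\Gamma$ of $F_J(w)$.

Clipping is $1$-Lipschitz and does not increase the distance to $c_w(s_J)$. On $[-1,1]$, the squared loss is $4$-Lipschitz and at most $4$. Hence $\mathcal R(g(w))\le\mathcal R(F_J(w))+12/\Gamma$. With (9) and (10),
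$$\mathcal R(g(w))\le\mathcal R(Z^*)+22/\Gamma\le\mathcal R(Z^*)+\epsilon.$$

The actions do not depend on observations. So $Z^*$ is the conditional mean of $y$ given all the learner's coins and samples, the word $w$, and all states and observations up to the start of trial $J$. That trial lasts at most $\tau:=mL_0$ steps. The forecast $g^*$ is therefore a function of the same information, and its squared error is at least that of $Z^*$. ∎

## C Useful Lemmata

These facts are standard. Lemma 1 is the barycentric spanner argument (Awerbuch and Kleinberg, 2008). Lemma 2 contains the elliptical potential bound (see Abbasi-Yadkori et al., 2011) and the ridge regression identity (see Zhdanov and Vovk, 2009). Lemma 3 follows Cesa-Bianchi et al. (1996).

**Lemma 1.** *Let $H$ be a real matrix with finitely many columns, rank at most $d$, and entries at most $G$ in absolute value. Then $H_{ij}=p_i\cdot q_j$ for vectors in $\mathbb R^d$ with $\|p_i\|\le1$ and $\|q_j\|\le dG$.*

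*Proof.* Fix coordinates on the column space, and choose a basis of columns with the largest absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Let $q_j$ be the coefficient vector of column $j$ times $\sqrt d\,G$. Let $p_i$ list the entries of row $i$ in the chosen columns, divided by $\sqrt d\,G$. Pad with zeros if the rank is below $d$. ∎

**Lemma 2.** *Let $q_1,\dots,q_T\in\mathbb R^d$, $V_t=I+\sum_{s\le t}q_sq_s^\top$ and $\lambda_t=q_t^\top V_{t-1}^{-1}q_t$.*

*(i) Every $q$ can be written as $q=v+\sum_{s\le t}\beta_sq_s$ with $\|v\|^2+\|\beta\|^2=q^\top V_t^{-1}q$.*

*(ii) $\sum_t\ln(1+\lambda_t)\le d\ln\big(1+\frac1d\sum_t\|q_t\|^2\big)$.*

*(iii) For reals $r_t$, let $\theta_t=V_t^{-1}\sum_{s\le t}r_sq_s$. Then*
$$\sum_t\frac{(r_t-\theta_{t-1}\cdot q_t)^2}{1+\lambda_t}=\min_\theta\Big(\|\theta\|^2+\sum_t(r_t-\theta\cdot q_t)^2\Big).$$

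*Proof.* (i) Take $v=V_t^{-1}q$ and $\beta_s=q_s\cdot v$.

(ii) We have $\det V_t=(1+\lambda_t)\det V_{t-1}$ and $\det V_T\le(\mathrm{tr}\,V_T/d)^d$.

(iii) After $t-1$ terms, the objective equals its minimum plus $v^\top V_{t-1}v$, where $v=\theta-\theta_{t-1}$. The next term is $(e-v\cdot q_t)^2$, where $e=r_t-\theta_{t-1}\cdot q_t$. The sum of these two quadratics is minimized at $v=eV_{t-1}^{-1}q_t/(1+\lambda_t)$, with value $e^2/(1+\lambda_t)$. Induct on $t$. ∎

**Lemma 3.** *Let $\theta_0=0$ and $\theta_t=\theta_{t-1}+\rho(r_t-\theta_{t-1}\cdot q_t)q_t$, where $\|q_t\|^2\le X$ and $0<\rho X\le1/2$. Then for every $\theta$,*
$$\sum_t(r_t-\theta_{t-1}\cdot q_t)^2\le(1+2\rho X)\sum_t(r_t-\theta\cdot q_t)^2+\frac{2\|\theta\|^2}\rho .$$
*Also, $\theta_t=\sum_{s\le t}r_sv_{t,s}$, where $v_{t,s}$ depends only on $q_1,\dots,q_t$ and $\|v_{t,s}\|\le\rho\sqrt X$.*

*Proof.* Let $e_t=r_t-\theta_{t-1}\cdot q_t$ and $e_t^*=r_t-\theta\cdot q_t$. Then
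$$\|\theta_t-\theta\|^2-\|\theta_{t-1}-\theta\|^2=-2\rho e_t(e_t-e_t^*)+\rho^2e_t^2\|q_t\|^2\le-\rho(1-\rho X)e_t^2+\rho e_t^{*2}.$$
Sum over $t$, and use $1/(1-\rho X)\le1+2\rho X\le2$. For the second claim, unroll $\theta_t=(I-\rho q_tq_t^\top)\theta_{t-1}+\rho r_tq_t$. Each matrix in this recursion has operator norm at most $1$. ∎

## D Discussion of Assumptions

### D.1 Polynomial growth

With noise, any exponential rate forces exponentially many queries, even in dimension one.

**Proposition 4.** *Fix $\rho>1$. Let there be one action $a$, let $f(a^t)=\theta\rho^t$, and let the noise be independent standard Gaussian. Suppose that a learner makes at most $Q$ queries and, for every $|\theta|\le1$ and every teacher, is accepted with probability at least $1/2$. Then, however many actions it takes,*
$$Q\ge\rho^{m-1}\sqrt{\rho^2-1}\,/\,(3\epsilon).$$

*Proof.* Draw $\theta\sim\mathcal N(0,1)$. The learner is then accepted with probability at least $1/3$. Let the teacher return $a^m$ whenever this is a counterexample. Until the first predictor that is correct on $a^m$, the run coincides with one in which the teacher always returns $a^m$.

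In that second run, the teacher conveys no information. At a query made after $t$ actions, the posterior of $\theta$ is Gaussian with variance
$$\Big(\sum_{s=0}^t\rho^{2s}\Big)^{-1}\ge(\rho^2-1)\rho^{-2t-2}.$$
So $f(a^{t+m})$ has posterior standard deviation at least $\varsigma=\rho^{m-1}\sqrt{\rho^2-1}$. Each predictor is correct on $a^m$ with probability at most $2\epsilon/(\sqrt{2\pi}\,\varsigma)\le\epsilon/\varsigma$. A union bound gives $Q\epsilon/\varsigma\ge1/3$. ∎

### D.2 Access to test words

Without a teacher, accuracy on *all* words is impossible in polynomial time, by the classical combination lock argument. Let $f(z)=1$ if $z$ ends with a uniformly random key in $\{0,1\}^m$, and let $f(z)=0$ otherwise. This is an automaton with $m+1$ states.

Fix the learner's coins and consider its run when every observation is zero. If it takes $N$ actions, this is its true run for all but $N$ keys. For $\epsilon<1/2$, the resulting predictor is correct on all words of length $m$ for at most one key. The success probability is thus at most $(N+1)2^{-m}$.

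### D.3 The oracle's delay

Theorem 2 is false for $\tau=0$. Let the hidden state hold the last two terms of a sequence of independent uniform signs, and let the observation be the older term. An oracle that sees the current state predicts the next observation exactly. Every learner has mean squared error at least $1$.
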